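# Read the Header First: Two Batches Beat One When Few Key Bits Are Skipped

Claude

*Autonomous unpublished manuscript*

## Abstract

A key in the unit ball of $\mathbb R^d$ is stored in $Wd$ bits. A later query may read only $(W-\delta)d$ of them to estimate their inner product. Bhandari, Gretta, Balasubramanian, and Kasiviswanathan order the possible readers by their number of adaptive batches. We prove that the step from one batch to two is strict for small $\delta$, on the full unit ball and against arbitrary randomized encoders and decoders.

We measure the cost of the skipped bits by the reduction in full-read rate that gives the same minimax error. Fix any $W>0$, let $d\to\infty$, and then let $\delta\to0$. The optimal cost is $\delta^{1+o(1)}$ for one query-dependent batch. It is $\delta^{3+o(1)}$ if the reader may first fetch a query-independent header. For both classes, reading half of the record costs a constant fraction of $W$ at every storage rate. For fully branching readers we prove only a weaker, positive lower bound. The construction uses shared randomness and an exponentially large codebook.

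## 1 Introduction

A key in a key–value cache is encoded before its queries are known. ReadKV [1] therefore retains $W$ bits per coordinate and lets each query fetch $R<W$ of them. Its authors define a hierarchy of readers according to what may influence an address: the query, earlier batches of returned bits, or both. They show that the classes are nested and coincide at $R=W$.

The known separations concern use of the query. They are proved in [1] on restricted input families, and in [2] on the full unit ball for large $W/R$. They do not say whether returned bits are useful to a reader that already knows the query. The key stage of ReadKV chooses all its addresses at once. We ask whether a second batch can lower the minimax error of a single score.

It can. Write $\delta=W-R$. We say that a class has *rate loss* $\lambda$ if, as $d\to\infty$, its minimax error matches that of fully reading $W-\lambda$ bits per coordinate. Table 1 lists the resulting bounds.

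**Table 1.** Rate loss for one key on the full unit ball, with $W$ fixed and $\delta\to0$ after $d\to\infty$. Constants may depend on $W$.

| Reader class | Lower bound | Upper bound |
|---|---|---|
| Query-independent [2] | $\delta$ | $\delta$ |
| One batch | $\Omega(\delta/\log(1/\delta))$ | $\delta$ |
| Fixed header, then one batch | $\Omega(\delta^3/\log^2(1/\delta))$ | $O(\delta^3\log^3(1/\delta))$ |
| Fully branching | $\exp(-O(\log^2(1/\delta)))$ | $O(\delta^3\log^3(1/\delta))$ |

The paper makes three contributions.

- We construct a two-batch protocol with nearly cubic loss for small $\delta$ (Theorem 1). To first order in $\delta$, a bit that is stored but skipped is worth as much as a bit that is read.
- We prove that every one-batch protocol has nearly linear loss at fixed $W$ (Theorem 2). Thus two batches are strictly better than one for every $W$ and all sufficiently small $\delta$.
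- We prove that the cubic exponent is optimal when the first batch is query-independent (Theorem 4). This bound has absolute constants and holds at all rates, including the ratio $R=W/2$ emphasized in [1].

## 2 Partial-Read Model

We use the single-score model of [1]. An encoder sees $x$ in the Euclidean unit ball $\mathbb B_2^d$ and writes $w=\lfloor Wd\rfloor$ bits. A reader sees $y\in\mathbb B_2^d$ and probes at most $r=\lfloor Rd\rfloor$ bits. A decoder uses $y$ and the transcript to return $\widehat s$. Computation is free. Public and private randomness are allowed and are independent of $(x,y)$.

A $\mathsf{staged}(J)$ reader issues at most $J$ batches, each chosen using $y$ and the bits returned by earlier batches. A $\mathsf{branching}$ reader may adapt after every probe. We name one intermediate class. A $\mathsf{header}$ reader is a $\mathsf{staged}(2)$ reader whose first batch does not depend on $y$. This batch may have any size within the budget, including zero. Hence
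$$\mathsf{staged}(1)\subseteq\mathsf{header}\subseteq\mathsf{staged}(2)\subseteq\mathsf{branching}.$$

The minimax risk of a class $\mathsf A$ is
$$\mathcal D_{d,\mathsf A}(W,R)=\inf_{\Pi\in\mathsf A}\ \sup_{x,y\in\mathbb B_2^d}\mathbb E_\Pi\,(x^\top y-\widehat s)^2 .$$
By [2, Theorem 4.3 and Corollary 4.4], $d\,\mathcal D$ tends to $1/(4^W-1)$ when the entire record is read. It tends to $1/(4^R-1)$ for query-independent readers, and fixed addresses attain this limit.

For $0<\delta<W$, define $\lambda_d$ by
$$d\,\mathcal D_{d,\mathsf A}(W,W-\delta)=\frac1{4^{\,W-\lambda_d}-1}.\tag{1}$$
Let $\underline\lambda_{\mathsf A}(W,\delta)$ and $\overline\lambda_{\mathsf A}(W,\delta)$ be its lower and upper limits as $d\to\infty$. The cited results give $0\le\underline\lambda_{\mathsf A}\le\overline\lambda_{\mathsf A}\le\delta$ for all four classes.

Throughout, $u=w-r$ is the number of skipped bits. Entropies are in nats, $\mathbf I$ is the identity matrix, and $\|v\|_B^2=v^\top Bv$.

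## 3 Header Code Design

### 3.1 Rotated-Hypercube Representation

The codebook is a union of randomly rotated $n$-dimensional hypercubes. The header selects a hypercube, and $n$ sign bits select a vertex. Once the header is known, each sign bit moves the reconstruction along a known direction.

We take $n$ of order $d/\log(1/\delta)$. Adjacent vertices are then many standard deviations of the quantization error apart. As a result, the hypercube structure wastes almost no rate. The parameters are
$$\sigma=2^{-W}e^{2\delta^3},\quad \rho_0=\sqrt{1-\sigma^2},\quad \gamma=\sqrt{12\ln(1/\delta)},\quad \nu=\frac{\rho_0^2}{\sigma^2\gamma^2},\quad n=\lfloor\nu d\rfloor .$$
For fixed $W$ and small enough $\delta$, they satisfy
$$\sigma<1,\qquad \nu\le\tfrac12\min\{1,W\},\qquad \nu^3\sigma^2\ge10^4\delta.\tag{2}$$

### 3.2 Two-Batch Reading

After reading the header, the reader skips signs whose directions are nearly orthogonal to the query. The $2u$ smallest of $n$ Gaussian coordinates carry a fraction of order $(u/n)^3$ of the total energy. This is the source of the cube. The reader skips a random half of these coordinates and doubles the weight of the other half, so skipping introduces no bias.

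**Algorithm 1: Header code.**

*Public inputs.* Reserve $n$ bits for signs and $\lceil\log_2(1+d/\rho_0)\rceil$ bits for a scale. The remaining bits index independent, uniformly random matrices $Q_1,\dots,Q_N\in\mathbb R^{d\times n}$ with orthonormal columns.

*Encoder.*
1. Let $Q$ be the first matrix for which $\rho:=\|Q^\top x\|_1/(\sqrt n\,\|x\|)\ge\rho_0$.
2. In the header, store its index and the scale $\kappa=\|x\|/\rho$, rounded down to a multiple of $1/d$.
3. Store the signs $b=\operatorname{sign}(Q^\top x)$. If $x=0$ or no matrix qualifies, store $\kappa=0$ and fill the other fields arbitrarily.

*Reader.*
1. Read the header and compute $q=Q^\top y$.
2. Split the $2u$ coordinates with smallest $|q_j|$ into pairs. Discard one coordinate of each pair using independent fair coins.
3. Read the signs of all coordinates that were not discarded.

*Decoder.* Put $\widetilde q_j=0$ on discarded coordinates, $\widetilde q_j=2q_j$ on their partners, and $\widetilde q_j=q_j$ elsewhere. Return $\widehat s=\kappa\,b^\top\widetilde q/\sqrt n$.

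The reader makes exactly $w-u=r$ probes.

## 4 Performance Guarantees for Skipped Bits

This section first compares one batch with two. It then shows that the exponent of Algorithm 1 is optimal among header readers, and finally treats unrestricted readers. Put $\ell=\ln(4W/\delta)$. The appendices contain the complete proofs.

### 4.1 Batch Separation

**Theorem 1 (Cubic Loss with a Header).** *For every $W>0$ there are $C_W,\delta_W>0$ such that, for $0<\delta<\delta_W$,*
$$\overline\lambda_{\mathsf{header}}(W,\delta)\le C_W\,\delta^3\ln^3(1/\delta).$$
*The constants can be chosen uniformly for $W$ in a compact subset of $(0,\infty)$.*

**Theorem 2 (Nearly Linear Loss with One Batch).** *For every $W>0$ there is $c_W>0$ such that, for all $0<\delta<W$,*
$$\underline\lambda_{\mathsf{staged}(1)}(W,\delta)\ge c_W\,\delta/\ell .$$

Theorem 2 assumes nothing about the structure of the record or the decoder. Its proof has two parts.

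First, the set of skipped addresses carries little information about the query. If skipping is cheap, erasing a few skipped bits must therefore move the reconstruction in only a few directions. With one batch, these directions do not depend on the key. A Gaussian key has unit variance in each fixed direction, so the skipped bits have small influence on the reconstruction.

Second, a nearly optimal quantizer cannot have many bits that are both unpredictable and of small influence. Resampling each such bit at rate $p$ removes order $p\ln(1/p)$ information and adds only order $p$ distortion. For small $p$, this violates the rate–distortion bound.

Algorithm 1 escapes the first part. Its directions are selected using the key, and the key has large coordinates along them.

**Corollary 3 (Strict Separations).**

1. *For every $W>0$ and every $R<W$ sufficiently close to $W$,*
$$\limsup_{d\to\infty}d\,\mathcal D_{d,\mathsf{staged}(2)}(W,R)<\liminf_{d\to\infty}d\,\mathcal D_{d,\mathsf{staged}(1)}(W,R).$$
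2. *For all $0<R<W$, the left side is strictly below the query-independent value $1/(4^R-1)$.*

*Proof.* The first claim follows by comparing Theorems 1 and 2. For the second, apply Theorem 1 at storage rate $R+\delta\le W$ and pad the record with unused cells. For small $\delta$, its loss is less than $\delta$. ∎

### 4.2 Optimality Among Header Readers

**Theorem 4 (Converse for Header Readers).** *There are absolute constants $c,C>0$ such that, for all $0<\delta<W$,*
$$\underline\lambda_{\mathsf{header}}(W,\delta)\ge\frac{c\,\delta^3}{W^2\ell^2}.$$
*If also $\delta\ge C\ell^2$, then $\underline\lambda_{\mathsf{header}}(W,\delta)\ge c\,\delta/\ell^3$.*

The first bound matches Theorem 1 up to logarithms at fixed $W$. The second shows that the loss is nearly linear again when $\delta$ is large.

Both bounds cover one-batch readers, including the key stage of ReadKV applied to one key. At $R=W/2$, the first gives a loss of at least $c'W$ for an absolute $c'>0$. The limiting error of any such protocol is therefore at least $4^{c'W}$ times the full-read optimum.

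The proof uses the same resampling step. It measures distortion in a norm that discounts the directions already affected by a small sample of skipped bits.

### 4.3 Fully Branching Readers

**Proposition 5 (Positive Loss for Every Reader).** *For all $0<\delta<W$,*
$$\underline\lambda_{\mathsf{branching}}(W,\delta)\ge\delta\,\bigl(1+4^{W+1}/\delta\bigr)^{-9(\ell+1)}.$$

Thus no reader attains the full-read limit at any $R<W$. We do not prove a cubic lower bound for branching readers, or for two-batch readers whose first batch depends on the query.

## 5 Related Work

The model and its hierarchy come from [1]. The closest theoretical work is [2], which determines the query-independent risk using the full-read upper bound of Ordentlich and Polyanskiy [3]. It beats that risk for large $W/R$ with a fixed pilot batch followed by a query-dependent batch. It also proves a converse for branching readers that is within a factor $\pi/2$ of optimal when $W/R\to\infty$ and $R\log(W/R)\to0$. We know of no earlier separation between two query-dependent classes for this single-score risk.

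Adaptivity is known to help for set membership with a constant number of bit probes [4, 5]. Here the number of probes is linear in $d$, and the loss is a squared error.

Storing the signs of a randomly rotated vector with a correcting scale is the approach of DRIVE [6] and RaBitQ [7]. Algorithm 1 also selects the rotation by random coding and stores its index.

The lower bounds use three existing ideas.

- Restricting attention to a random set of cells is cell sampling [8, 9].
- Dimakis, Wainwright, and Ramchandran [10] and Kudekar and Urbanke [11] showed that sparse linear codes for a binary source stay away from the rate–distortion curve. The comparison of $p\ln(1/p)$ with $p$ appears in [11]. Lemma 9 is an analogue for arbitrary nonlinear quantizers of a Gaussian source.
- The displacement bound in that lemma is the Markov type 2 property of Hilbert space [12].

## 6 Discussion

Returned bits can help even when the target is one inner product. When few bits are skipped, choosing them from the query alone reduces the rate loss by at most a logarithmic factor at fixed $W$. Choosing them after reading a header changes the exponent from one to three.

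These results are asymptotic and concern one key. Our constant $c_W$ is doubly exponentially small in $W$, so the separation is certified only for very small $\delta$. Algorithm 1 takes exponential time and uses different addresses for different keys. We make no claim about serving speed. It remains open whether further adaptivity can beat the cubic law, and whether two batches beat one at $R=W/2$.

## AI Use Statement

An AI system produced this paper, including its proofs. The proofs have not been machine-checked.

## Appendix Organization

Appendix A proves Theorem 1. Appendix B develops the tools shared by the lower bounds. Appendix C proves Theorems 2 and 4 and Proposition 5.

## A Analysis of the Header Code

Fix $W$ and a small $\delta$ satisfying (2). All $o(\cdot)$ terms refer to $d\to\infty$.

### A.1 Covering Probability

**Lemma 6 (One Hypercube).** *If $\delta$ is small enough, then for every unit vector $x$,*
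$$\mathbb P\bigl(\|Q_1^\top x\|_1\ge\rho_0\sqrt n\bigr)\ge(1-o(1))\,2^n\sigma^de^{-\delta^3d}.$$

*Proof.* The vector $Q_1^\top x$ has the law of $(g_1,\dots,g_n)/\|g\|$, where $g$ has law $P=\mathcal N(0,\mathbf I)$ on $\mathbb R^d$. By sign symmetry, the probability equals $2^nP(\mathcal E)$, where
$$\mathcal E=\Bigl\{g_1,\dots,g_n>0,\ \ \textstyle\sum_{j\le n}g_j\ge\rho_0\sqrt n\,\|g\|\Bigr\}.$$

Define a second law $P'$ by $g_j=\sigma(\gamma+\xi_j)$ for $j\le n$ and $g_j=\sigma\xi_j$ for $j>n$. The $\xi_j$ are independent standard normals, with the first $n$ conditioned on $|\xi_j|<\gamma$. Let $\alpha$ be the probability of this condition for one coordinate, and let $1-\epsilon$ be the conditioned variance. Then $\epsilon>0$, and both $\epsilon$ and $\ln(1/\alpha)$ are $O(\gamma e^{-\gamma^2/2})=O(\gamma\delta^6)$.

Under $P'$, the law of large numbers gives
$$\frac{\sum_{j\le n}g_j}{\sqrt{nd}}\to\rho_0,\qquad\frac{\|g\|^2}d\to1-\nu\sigma^2\epsilon<1,\qquad\frac{\|\xi\|^2}d\to1-\nu\epsilon .$$
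Hence $P'(\mathcal E)\to1$. Also, in $P'$-probability,
$$\frac1d\ln\frac{dP'}{dP}=\ln\frac1\sigma+\frac nd\ln\frac1\alpha+\frac{\|g\|^2-\|\xi\|^2}{2d}\ \to\ \ln\frac1\sigma+\nu\Bigl(\ln\frac1\alpha+\frac{\epsilon\rho_0^2}2\Bigr).$$
For small $\delta$, the limit is below $\ln(1/\sigma)+\delta^3$. Changing measure gives $P(\mathcal E)\ge(1-o(1))\sigma^de^{-\delta^3d}$. ∎

### A.2 Proof of Theorem 1

There are $N=2^{w-n-O(\log d)}$ matrices. By Lemma 6, the expected number that qualify is at least $e^{\delta^3d-O(\log d)}$. They are independent, so the probability that none qualifies is $o(1/d)$. On that event the error is at most one.

Rounding $\kappa$ changes the answer by at most $\|\widetilde q\|/d\le2/d$, which does not affect the limit of $d$ times the risk. Without rounding, the error scales with $\|x\|\|y\|$. We may therefore take unit vectors $x,y$ and $\kappa=1/\rho$.

Write $y=\tau x+\sqrt{1-\tau^2}\,v$, where $v$ is a unit vector orthogonal to $x$. Rotations fixing $x$ preserve the law of the matrices and do not change the record. We may thus take $v$ uniform on the unit sphere of $x^\perp$ and independent of the matrices. Condition on the matrices, and assume that one qualifies.

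The vector $\widehat x=Qb/\sqrt n$ has unit norm, and $\widehat x^\top x=\rho$. Let
$$\psi(q)=\min_{|J|=2u}\|q_J\|$$
be the norm of the $2u$ smallest coordinates of $q$. This function is 1-Lipschitz.

Over the discard coins, the answer has mean $\widehat x^\top y/\rho$ and variance at most $2\psi(q)^2/(n\rho^2)$. Over $v$, the quantity $\widehat x^\top y/\rho-\tau$ has second moment $(1-\tau^2)(1-\rho^2)/(\rho^2(d-1))$. Since $\rho\ge\rho_0$,
$$d\,\mathbb E(\widehat s-\tau)^2\le(1-\tau^2)\frac{\sigma^2}{\rho_0^2}+\frac{2d}{n\rho_0^2}\,\mathbb E\psi(q)^2+o(1).\tag{3}$$

**Case $\tau^2\ge n/d$.** We have $\psi(q)^2\le(2u/n)\|q\|^2\le2u/n$. The second term of (3) is thus at most $4\delta/(\nu^2\rho_0^2)+o(1)$. By (2), this is at most $\nu\sigma^2/\rho_0^2+o(1)$. The total is at most $\sigma^2/\rho_0^2+o(1)$.

**Case $\tau^2<n/d$.** Realize $v$ as the normalized projection onto $x^\perp$ of a standard Gaussian vector $g$. Then $\mathbb E\|\sqrt d\,v-g\|^2=O(1)$. So $\sqrt d\,q$ is within $O(1)$ in mean square of
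$$q'=\tau\sqrt d\,Q^\top x+\sqrt{1-\tau^2}\,Q^\top g .$$
The coordinates of $q'$ are independent normals with variance in $[1/2,1]$. Their squared means sum to at most $n$, so at least $n/2$ means lie in $[-\sqrt2,\sqrt2]$. On $[-1,1]$, each of these coordinates has density at least $(2\pi)^{-1/2}e^{-(1+\sqrt2)^2}>10^{-3}$.

Put $a=4000u/n$, which is at most one for large $d$ by (2). The expected number of coordinates in $[-a,a]$ is at least $4u$. By the Chernoff bound, there are at least $2u$ of them except with probability $e^{-u/2}$. Since $\mathbb E\|q'\|^4=O(d^2)$, we obtain $\mathbb E\psi(q')^2\le2ua^2+o(1)$.

The Lipschitz property gives $d\,\mathbb E\psi(q)^2\le2ua^2+o(d)$. The second term of (3) is therefore $O((\delta/\nu)^3/\rho_0^2)+o(1)$.

Both cases are uniform in $\tau$ and in the matrices. Hence
$$\limsup_{d\to\infty} d\,\mathcal D_{d,\mathsf{header}}(W,W-\delta)\le\frac{\sigma^2+O((\delta/\nu)^3)}{1-\sigma^2}=\frac1{4^W-1}+O_W\bigl(\delta^3\ln^3(1/\delta)\bigr).$$
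The right side of (1) is convex in $\lambda_d$ with positive derivative at zero, which gives the claimed loss. Every constant is locally uniform in $W$. ∎

## B Tools for the Lower Bounds

### B.1 Reduction to Gaussian Inputs

**Lemma 7 (Gaussian Reduction).** *Fix $0<\delta<W$ and one of the four classes $\mathsf A$. Let $X,Y\sim\mathcal N(0,\mathbf I)$ be independent in $\mathbb R^d$. Along a sequence $d\to\infty$, there are deterministic class-$\mathsf A$ protocols for $(X,Y)$ and numbers $D=D_d$ such that*
$$\frac wd\to W,\qquad\frac ud\to\delta,\qquad\mathbb E(X^\top Y-\widehat s)^2\le dD,\qquad D\to4^{-(W-\underline\lambda_{\mathsf A})}.$$

*Proof.* Let $K=\liminf d\,\mathcal D_{d,\mathsf A}(W,W-\delta)$, so that $K/(1+K)=4^{-(W-\underline\lambda_{\mathsf A})}$. Along a subsequence, choose protocols in dimension $d+2$ with risk at most $K_d/d$, where $K_d\to K$.

Put $\bar X=X/\|X\|$, $\bar Y=Y/\|Y\|$, and $s=\bar X^\top\bar Y$. Then $\mathbb Es=0$ and $\mathbb Es^2=1/d$. Let $\eta=d^{-1/4}$. Draw a public uniform $\theta\in[-\eta,\eta]$ and a public Haar orthogonal matrix $O$. Run the protocol on the unit vectors
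$$x=O\bigl(\sqrt{1-\eta}\,\bar X,\ \sqrt\eta,\ 0\bigr),\qquad y=O\bigl(\sqrt{1-\eta}\,\bar Y,\ \theta/\sqrt\eta,\ \sqrt{\eta-\theta^2/\eta}\bigr).$$
Their inner product is $(1-\eta)s+\theta$. Write the protocol's answer as $x^\top y+e$.

By rotation invariance, $\mathbb E[e\mid X,Y,\theta]=\phi(x^\top y)$ for a function with $|\phi|\le\sqrt{K_d/d}$. The function $a\mapsto\mathbb E_\theta\phi(a+\theta)$ is Lipschitz with constant $\sqrt{K_d/d}/\eta$. Since $\mathbb Es=0$, it follows that $|\mathbb E[se]|\le\sqrt{K_d/d}/(\eta d)=o(1/d)$.

Subtract $\theta$ from the answer and divide by $1+K$ to obtain $\widetilde s$. Then
$$d\,\mathbb E(s-\widetilde s)^2=\frac{d\,\mathbb E((K+\eta)s-e)^2}{(1+K)^2}\le\frac K{1+K}+o(1).$$
Return $d\,\widetilde s$. Since $(\mathbb E\|X\|)^2\ge d-1$, we have $\mathbb E(X^\top Y-ds)^2=\mathbb E(\|X\|\|Y\|-d)^2/d\le2$. This gives the stated error.

These operations preserve the access class. Finally, fix all protocol randomness at a value whose error is no larger than the average. ∎

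Fix such a protocol, with record $Z=Z(X)$. Add probes to its last batch so that it skips exactly $u$ cells. Define its *deficit*
$$\Delta=w\ln2-\frac d2\ln\frac1D,\qquad\text{so that}\qquad\frac\Delta d\to\underline\lambda_{\mathsf A}\ln2.\tag{4}$$
It suffices to bound $\Delta$ from below. From now on $\ell=\ln(4w/u)$, which exceeds one and converges to its value in Section 4.

We use two standard inequalities. First, let $V$ be a finite-valued observation, and let $\widehat X$ and $B\succ0$ be functions of $V$. Bounding $h(X\mid V)$ by the cross-entropy against $\mathcal N(\widehat X,DB^{-1})$ gives
$$I(X;V)\ge w\ln2-\Delta+\frac12\mathbb E\ln\det B-\frac{\mathbb E\|X-\widehat X\|_B^2-dD}{2D}.\tag{5}$$

Second, let $C\succeq0$ be a function of $V$, and let $t\ge0$. Apply the inequality $\mathrm{KL}(P'\|P)\ge\mathbb E_{P'}f-\ln\mathbb E_Pe^f$ to the posterior and prior laws of $Y$, with $f(y)=-ty^\top Cy/2$. Averaging over $V$ gives
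$$\frac12\mathbb E\ln\det(\mathbf I+tC)\le I(Y;V)+\frac t2\mathbb E[Y^\top CY].\tag{6}$$

### B.2 Sampling the Skipped Cells

For the rest of Appendix B, the reader has a fixed header $F\subseteq[w]$, possibly empty. Its skipped set $U\subseteq[w]\setminus F$ is a function of $(Y,Z_F)$.

For each fixed $S\subseteq[w]\setminus F$, define
$$m_S=\mathbb E[X\mid Z_{S^c}],\qquad m=m_\emptyset,\qquad C_S=\frac1D\,\mathbb E\bigl[(m-m_S)(m-m_S)^\top\mid Z_F\bigr].$$
For $j\notin F\cup S$, orthogonality of martingale increments gives
$$\Gamma_j(S):=C_{S\cup j}-C_S=\frac1D\,\mathbb E\bigl[(m_S-m_{S\cup j})(m_S-m_{S\cup j})^\top\mid Z_F\bigr]\succeq0 .$$
Put $\Phi_t(S)=\frac12\ln\det(\mathbf I+tC_S)$. This is nondecreasing in $S$.

Let $h_j(S)$ be the entropy of $Z_j$ given $Z_{(S\cup j)^c}$, computed under the law conditioned on the realized header. Call $j$ *fresh for $S$* if $h_j(S)\ge\frac12\ln2$. For fixed $S$ and $j$, the quantities $C_S$, $\Gamma_j(S)$, $\Phi_t(S)$, and $h_j(S)$ depend only on $Z_F$.

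Order $U$ uniformly at random as $J_1,\dots,J_u$. Put $S_k=\{J_1,\dots,J_k\}$ and $\mathcal I_k=I(Y;S_k\mid Z_F)$. Call step $k\ge0$ *fresh* if $J_{k+1}$ is fresh for $S_k$, and *stale* otherwise. Given $Z_F$, the variables $Y,J_1,\dots,J_u$ are jointly independent of $X$.

**Lemma 8 (Sampling Bounds).** *We have $\Delta\ge0$ and $\mathbb E\|X-m\|^2\le dD$. For every integer $0\le n\le u/2$ and every $t\ge0$:*

1. *$\mathcal I_n\le n\ell$ and $\mathbb E\Phi_t(S_n)\le\mathcal I_n+t\Delta$.*
2. *The expected number of stale steps $k<n$ is at most $3\Delta$.*

*Proof.* Given the query and the transcript, the posterior mean of $X$ is $m_U$. Therefore
$$dD\ge\mathbb E\bigl(Y^\top(X-m_U)\bigr)^2=\mathbb E\|X-m\|^2+D\,\mathbb E[Y^\top C_UY].$$
Combining this with (5) for $V=Z$, $\widehat X=m$, and $B=\mathbf I$ gives
$$\bigl(w\ln2-H(Z)\bigr)+\tfrac12\mathbb E[Y^\top C_UY]\le\Delta.\tag{7}$$
Both terms on the left are nonnegative.

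For the first claim, $\mathcal I_n\le\ln\binom wn-\ln\binom un\le n\ln(2w/u)$. Apply (6) with $V=(Z_F,S_n)$ and $C=C_{S_n}\preceq C_U$, and then use (7).

For the second claim, fix $Z_F$ and the ordering. By the chain rule, $\sum_{k<n}h_{J_{k+1}}(S_k)$ is the conditional entropy of $Z_{S_n}$ given $Z_{S_n^c}$. Its expectation is at least
$$H(Z\mid Z_F)-(w-|F|-n)\ln2\ \ge\ n\ln2-\Delta,$$
by (7). Every summand is at most $\ln2$, and a stale step falls short by more than $\frac12\ln2$. The expected number of stale steps is thus at most $2\Delta/\ln2\le3\Delta$. ∎

### B.3 Resampling the Fresh Bits

The next lemma bounds the deficit from below when many fresh bits have small influence.

**Lemma 9 (Resampling Inequality).** *Fix $k$ and put $S=S_k$. Let $B$ and $(p_j)_{j\notin F\cup S}$ be functions of $(Z_F,S)$. Suppose that $0\prec B\preceq\mathbf I$, that $0\le p_j\le1/16$, and that $p_j=0$ unless $j$ is fresh for $S$. Then, with $0\ln(1/0)=0$,*
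$$\mathbb E\sum_jp_j\Bigl(\frac1{16}\ln\frac1{p_j}-\operatorname{tr}\bigl(B\Gamma_j(S)\bigr)\Bigr)\le\Delta+\frac12\mathbb E\bigl[\operatorname{tr}(BC_S)-\ln\det B\bigr].$$

*Proof.* Condition on $(Z_F,S)$. Let $\zeta$ be the string of bits outside $F\cup S$, and let $\mu$ be its law. Give bit $j$ an independent Poisson clock of rate $p_j$. When that clock rings, resample bit $j$ from its conditional law under $\mu$ given the other bits.

Start this process at $\zeta$, and let $\zeta'$ be its state at time one. The process is stationary. We will apply (5) to $V=(Z_F,S,\zeta')$.

**Information removed.** Let $j$ be fresh, and let $\pi$ be the conditional probability that bit $j$ is one given the others. Binary entropy is at most $2\sqrt{\pi(1-\pi)}\,\ln2$. Freshness and Jensen's inequality therefore give $\mathbb E[2\pi(1-\pi)]\ge1/8$.

So the number $N_j$ of times that bit $j$ flips satisfies $\mathbb EN_j\ge p_j/8$. It is at most the number of rings, so $\mathbb E[N_j(N_j-1)]\le p_j^2$. Consequently,
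$$\mathbb P(\zeta_j'\ne\zeta_j)\ge\mathbb E[N_j-N_j(N_j-1)]\ge p_j/16 .$$

A transition from $z$ to $z'$ requires a ring at every position where they differ. Its probability is thus at most $\prod_{j:z_j\ne z_j'}p_j$. Taking logarithms and averaging over everything gives
$$H(\zeta'\mid\zeta,Z_F,S)\ge\frac1{16}\mathbb E\sum_jp_j\ln\frac1{p_j}.$$
Since $S$ is independent of $X$ given $Z_F$,
$$I(X;V)=H(Z_F)+H(\zeta'\mid Z_F,S)-H(\zeta'\mid\zeta,Z_F,S)\le w\ln2-\frac1{16}\mathbb E\sum_jp_j\ln\frac1{p_j}.\tag{8}$$

**Distortion added.** Condition again on $(Z_F,S)$. Let $\mathbb E_j$ denote conditional expectation under $\mu$ given all bits except $j$. The transition operator is $e^{-\mathcal L}$, where $\mathcal L=\sum_jp_j(\mathrm{Id}-\mathbb E_j)$ is positive semidefinite on $L^2(\mu)$. For every real function $f$,
$$\mathbb E\bigl(f(\zeta)-f(\zeta')\bigr)^2=2\langle f,(\mathrm{Id}-e^{-\mathcal L})f\rangle\le2\langle f,\mathcal Lf\rangle=2\sum_jp_j\,\mathbb E(f-\mathbb E_jf)^2.$$
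Apply this to the coordinates of $B^{1/2}m_S$, viewed as a function of $\zeta$. Since $\mathbb E_jm_S=m_{S\cup j}$,
$$\mathbb E\|m_S(\zeta)-m_S(\zeta')\|_B^2\le2D\sum_jp_j\operatorname{tr}\bigl(B\Gamma_j(S)\bigr).$$

Take $\widehat X=m_S(\zeta')$, and write
$$X-\widehat X=(X-m)+\bigl(m-m_S(\zeta)\bigr)+\bigl(m_S(\zeta)-m_S(\zeta')\bigr).$$
The first term has mean zero given $(Z,S,\zeta')$. The second has mean zero given $(Z_F,S,\zeta,\zeta')$. The three terms are therefore orthogonal. Removing the conditioning and using $B\preceq\mathbf I$ gives
$$\mathbb E\|X-\widehat X\|_B^2\le dD+D\,\mathbb E\operatorname{tr}(BC_S)+2D\,\mathbb E\sum_jp_j\operatorname{tr}\bigl(B\Gamma_j(S)\bigr).$$
Substituting this bound and (8) into (5) proves the lemma. ∎

## C Proofs of the Lower Bounds

Put $M=4^{w/d}\ge1$.

### C.1 Proof of Theorem 2

Here $F=\emptyset$. Put $n=\lfloor u/2\rfloor$ and $T=\mathbb E\operatorname{tr}C_{S_n}$. We bound $T$ from above and below in terms of $\mathcal I_n$.

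**Upper bound on $T$.** With no header, $DC_S\preceq\operatorname{Cov}(X)=\mathbf I$ for every $S$. This is the step that fails for two batches. Since $\Delta\ge0$ implies $1/D\le M$, we have $C_S\preceq M\mathbf I$.

Set $t=e^{288M}$. By concavity, $\ln(1+ta)\ge a\ln(1+tM)/M\ge288a$ for $0\le a\le M$. Applying this to the eigenvalues of $C_{S_n}$ and using Lemma 8 gives
$$144\,T\le\mathcal I_n+t\Delta.\tag{9}$$

**Lower bound on $T$.** Let $\omega(S)=\mathbb P(S\subseteq U)$. Given $S_k=S$, the query has its prior law conditioned on $S\subseteq U$. Hence $\mathcal I_k=\mathbb E\ln(1/\omega(S_k))$.

For $j\notin S_k$, put $\beta_j=\omega(S_k\cup j)/\omega(S_k)\le1$. Then
$$\mathbb P(J_{k+1}=j\mid S_k)=\frac{\beta_j}{u-k}.$$
Write $\beta^{(k)}$ for the value of $\beta_j$ at $j=J_{k+1}$. Telescoping and summing over $j$, respectively, give
$$\sum_{k<n}\mathbb E\ln\frac1{\beta^{(k)}}=\mathcal I_n,\qquad\mathbb E\frac1{\beta^{(k)}}\le\frac w{u-k}\le e^\ell\quad(k<n).\tag{10}$$

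For each $k<n$, apply Lemma 9 with $B=\mathbf I$ and with $p_j=\beta_j/16$ on fresh bits. Let $\chi_k$ be the indicator that step $k$ is fresh. The lemma gives
$$\frac{u-k}{16}\,\mathbb E\Bigl[\chi_k\Bigl(\frac1{16}\ln\frac{16}{\beta^{(k)}}-\operatorname{tr}\Gamma_{J_{k+1}}(S_k)\Bigr)\Bigr]\le\Delta+\frac T2 .$$
We have $u-k\ge n$ and $\sum_{k<n}\mathbb E\operatorname{tr}\Gamma_{J_{k+1}}(S_k)=T$. Summing over $k<n$ therefore yields
$$\sum_{k<n}\mathbb E\Bigl[\chi_k\ln\frac{16}{\beta^{(k)}}\Bigr]\le16T+256\Bigl(\Delta+\frac T2\Bigr)=144T+256\Delta .$$

For stale steps, use $\ln(16/\beta)\le3+\ell+e^{-\ell}/\beta$. Lemma 8 and (10) give
$$\sum_{k<n}\mathbb E\Bigl[(1-\chi_k)\ln\frac{16}{\beta^{(k)}}\Bigr]\le3\Delta(\ell+3)+n .$$
By (10), the left sides of the last two displays add to $\mathcal I_n+n\ln16$. Since $\ln16>2$,
$$\mathcal I_n+n\le144T+(3\ell+265)\Delta.\tag{11}$$

Combining (9) and (11) cancels $\mathcal I_n$ and leaves
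$$\Delta\ge\frac{\lfloor u/2\rfloor}{3\ell+265+e^{288M}}.$$
Divide by $d$ and use (4), $M\to4^W$, and $\ell>1$. ∎

### C.2 Proof of Theorem 4

Put $L=\ell+2$, $A=16e^{2L}$, and $n=\lfloor u/(4096L^2)\rfloor$. We prove two finite bounds:

- (a) $\Delta\ge n/A$.
- (b) If $n\ge d$, then $\Delta\ge n/(6L)$.

Since $A=256e^4(w/u)^2$ and $L\le3\ell$, these imply the theorem by (4).

Suppose one of them fails. If (a) fails, set $(t,\vartheta)=(A,1)$. Otherwise (b) fails, and we set $(t,\vartheta)=(1,1/A)$. In either case $n\ge1$, and
$$t/\vartheta=A,\qquad t\Delta\le n,\qquad3\Delta\le\frac n{2L},\qquad\frac d2\ln\frac1\vartheta\le2nL .$$

**Many good bits.** Lemma 8 gives $\mathbb E\Phi_t(S_n)\le n(L-1)$. Call $j\notin F\cup S$ *good for $S$* if it is fresh for $S$ and $\Phi_t(S\cup j)-\Phi_t(S)\le L$.

The increments of $\Phi_t$ are nonnegative. The expected number of steps $k<n$ with increment above $L$ is thus at most $n(1-1/L)$. The expected number of stale steps is at most $n/(2L)$. So there is a $k<n$ for which $J_{k+1}$ is good for $S_k$ with probability at least $1/(2L)$.

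Fix this $k$, put $S=S_k$, and let $\mathcal G$ be the set of good bits. It is a function of $(Z_F,S)$. Given $(Y,Z_F,S)$, the index $J_{k+1}$ is uniform on $u-k\ge u/2$ cells. Hence $\mathbb E|\mathcal G|\ge u/(4L)$.

**Good bits have small weighted influence.** Take $B=\vartheta(\mathbf I+tC_S)^{-1}$. For $j\in\mathcal G$,
$$1+A\operatorname{tr}\bigl(B\Gamma_j(S)\bigr)\le\det\bigl(\mathbf I+AB^{1/2}\Gamma_j(S)B^{1/2}\bigr)=e^{2(\Phi_t(S\cup j)-\Phi_t(S))}\le e^{2L}.$$
Thus $\operatorname{tr}(B\Gamma_j(S))\le1/16$.

**Contradiction.** Apply Lemma 9 with $p_j=1/16$ on $\mathcal G$ and $p_j=0$ elsewhere. Its left side is at least
$$\frac{\ln16-1}{256}\,\mathbb E|\mathcal G|>\frac u{1024L}.$$
Since $\vartheta\le1\le t$ and $a/(1+a)\le\ln(1+a)$ for $a\ge0$, we have $\operatorname{tr}(BC_S)\le2\Phi_t(S)$. The right side of Lemma 9 is therefore at most
$$\Delta+2\,\mathbb E\Phi_t(S)+\frac d2\ln\frac1\vartheta\le n+2n(L-1)+2nL<4nL\le\frac u{1024L}.$$
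The two bounds contradict each other. ∎

### C.3 Proof of Proposition 5

The skipped set $U$ now depends on $(Z,Y)$. Let $V=(U,Z_{U^c})$. The event $V=(S,z)$ occurs exactly when two conditions hold:

- $Z_{S^c}=z$.
- The reader, given $Y$ and answered according to $z$, probes exactly $S^c$.

The first condition concerns only $X$, and the second only $Y$. So $X$ and $Y$ are independent given $V$.

Put $m=\mathbb E[X\mid Z]$ and $C=\operatorname{Cov}(m\mid V)/D$. The answer is a function of $(Y,V)$, so
$$dD\ge\mathbb E\|X-m\|^2+D\,\mathbb E[Y^\top CY].$$
As in the derivation of (7), this gives $0\le\mathbb E[Y^\top CY]\le2\Delta$. In particular $1/D\le M$, and hence $\mathbb E\operatorname{tr}C\le Md$.

We also have $I(Y;V)\le I(Y;U\mid Z)\le\ln\binom wu\le u\ell$. By (6), for every $t\ge0$,
$$\mathbb E\ln\det(\mathbf I+tC)\le2u\ell+2t\Delta.\tag{12}$$

Next, $I(X;V)\le I(X;V\mid Y)\le r\ln2$. Apply (5) with $\widehat X=\mathbb E[m\mid V]$ and $B=(\mathbf I+C)^{-1}$. Here $\mathbb E\|X-\widehat X\|_B^2\le dD+D\,\mathbb E\operatorname{tr}(BC)$ and $\operatorname{tr}(BC)\le\ln\det(\mathbf I+C)$. We obtain
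$$\mathbb E\ln\det(\mathbf I+C)\ge u\ln2-\Delta.\tag{13}$$

Put $A=4Md/u\ge1$. For $t\ge1$ and $a\ge0$,
$$\ln(1+ta)\ge\frac{\ln t}{\ln(1+A)}\Bigl(\ln(1+a)-\frac aA\Bigr).\tag{14}$$
For $a\le A$, this holds because $\ln(1+ta)$ is a concave function of $\ln(1+a)$ that vanishes at zero. For $a>A$, the last factor is at most $\ln(1+A)$, while the left side is at least $\ln t$.

Take $t=(1+A)^{9(\ell+1)}$, and suppose that $t\Delta\le u$. Then $\Delta\le u/8$. Apply (14) to the eigenvalues of $C$, and use (12) and (13):
$$2u(\ell+1)\ge9(\ell+1)\Bigl(u\ln2-\frac u8-\frac u4\Bigr)>\frac94\,u(\ell+1).$$
This is impossible, so $\Delta>u/t$. Since $A\to4^{W+1}/\delta$, the proposition follows from (4). ∎
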